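\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,tabularx}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{microtype,placeins}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\g}{\boldsymbol g}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newtheorem{proposition}{Proposition}

\title{Resolving a close pair of point heat sources: residual comparison and single-source rejection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
We give a simpler proof of the close-pair resolution result of Yang and Deng. When one point heat source is fitted locally to the temperatures of two sources a distance $\delta$ apart, the residual is $C\delta^2+O(\delta^3)$, with remainder $O(\delta^4)$ for equal strengths. Under small Gaussian noise, its normalized square has a noncentral chi-square limit. The original proofs construct the fit by the implicit function theorem and then expand it. We compare minimum values instead. The nonlinear misfit and its linearization are both minimized in a ball whose radius is proportional to the data perturbation, and on that ball they agree up to a quadratic error. A single deterministic formula then yields both remainders and the Gaussian limit under the original hypotheses. It also bounds the approximation error at finite noise. The accompanying cubic bound on two-source sensitivity follows from one differentiation, with its original constant.
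\end{abstract}

\section{Introduction}

Thermal monitoring often requires deciding whether a warm region contains one heat source or several. Diffusion makes this difficult, because two nearby sources heat a distant sensor almost exactly as one stronger source would. A natural test is to fit one source and ask whether noise can account for the remaining misfit. The size of this misfit therefore governs spatial resolution. For exact time traces, Jin and Zhou \cite{JinZhou} found the number of sensors in general position needed to identify finitely many positive radial heat sources. For noisy Fourier data, Liu and Ammari \cite{LiuAmmari} determined a two-point resolution limit, while Batenkov et al.\ \cite{Batenkov} obtained error rates for clustered sources. Ionescu et al.\ \cite{Ionescu} used the distance to a single-source family to study overlapping gravitational-wave signals.

For finitely many noisy temperature readings, the problem was analyzed by Yang and Deng \cite{YangDeng}. Their main resolution result is stated in three parts: a quadratic expansion of the local one-source residual, a cubic bound on the weakest two-source sensitivity, and a Gaussian limit for rejecting one source \cite[Propositions~7, 8 and~10]{YangDeng}. For the first, they solve the stationary equation by the implicit function theorem, expand its solution in the separation, and substitute the expansion into the model. For the third, they apply the implicit function theorem again, differentiate the residual with respect to the data, and estimate the remainder in probability.

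Replacing a nonlinear model by its tangent space is a classical idea. Chernoff \cite{Chernoff} compared the distances to a model and to its approximating cone in order to find the limit law of the likelihood ratio; see also van der Vaart \cite[Chapter~16]{vdV} and Drton \cite{Drton}. Bates and Watts \cite{BatesWatts} describe the tangent approximation in nonlinear regression, and Shapiro et al.\ \cite{Shapiro} derived chi-square limits for least-squares residuals on manifolds. Quadratic bounds on the distance between a manifold and its tangent space belong to Federer's theory of positive reach \cite{Federer}; Trunschke \cite[Theorem~3.7]{Trunschke} gives a version for local model classes.

In this work, we apply Chernoff's comparison idea directly to the two misfit functions, in parameter coordinates and with the quadratic error retained. The comparison then needs only Taylor's formula and the triangle inequality, and the minimizer never has to be computed. We do not claim the tangent estimate as a new fact. The contribution is a short, self-contained route to the results of Yang and Deng, in which the noiseless and noisy statements are two cases of one formula. No result cited above is used in the proofs.

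Section~\ref{sec:model} fixes the model and notation. Section~\ref{sec:fit} proves the comparison estimate, and Section~\ref{sec:resolution} derives the resolution results. Section~\ref{sec:assessment} compares the argument with earlier ones, and Section~\ref{sec:conclusions} discusses its scope.

\section{Thermal responses and the close-pair problem}\label{sec:model}

\subsection{Point sources and sensor readings}

We use the setting of \cite{YangDeng}. The temperature increment in a domain of $\R^d$ solves
\[
 \partial_tu-\kappa\Delta u=\sum_ja_j\delta_{z_j},\qquad u(\cdot,0)=0,
\]
with homogeneous linear boundary conditions if the domain is bounded. It is sampled at $M$ sensor--time pairs. Let $\g(z)\in\R^M$ collect the readings produced by a unit source at $z$. By linearity, the data are $y=\sum_ja_j\g(z_j)+e$, where $e$ is measurement noise.

We write $|\cdot|$ for the Euclidean norm of locations and parameters, and $\norm{\cdot}_2$ for that of data vectors. The one-source model is
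\[
 f(\theta)=A\g(z),\qquad \theta=(z,A)\in\mathcal Z\times[0,a_{\max}],
\]
where the compact set $\mathcal Z$ contains no sensor. We call $\mathcal Z\times[0,a_{\max}]$ the fitting region and $\norm{f(\theta)-y}_2$ the misfit.

\subsection{Close pairs and the merged source}

A cluster of positive sources has total strength $A_c=\sum_ja_j$ and center $c=A_c^{-1}\sum_ja_jz_j$. Put
\[
 \theta_c=(c,A_c),\qquad
 J_c=Df(\theta_c)=[A_cD\g(c),\ \g(c)],\qquad
 s_c=\min_{|h|=1}\norm{J_ch}_2,
\]
and let $P_c^\perp$ be the orthogonal projector onto the orthogonal complement of the range of $J_c$. If $J_c$ has full column rank, then $s_c>0$ and $P_c^\perp$ has rank $M-d-1$.

To describe a pair with separation $\delta\geq0$, we hold $a_1,a_2>0$, the center $c$ and a unit vector $v$ fixed, and set
\[
 z_j=c+t_j\delta v,\qquad t_1=-\frac{a_2}{A_c},\qquad t_2=\frac{a_1}{A_c}.
\]
Its noiseless data, quadratic coefficient and projected curvature are
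\[
 y_\delta=a_1\g(z_1)+a_2\g(z_2),\qquad
 \boldsymbol d_2=\frac{a_1a_2}{2A_c}D^2\g(c)[v,v],\qquad
 C=\norm{P_c^\perp\boldsymbol d_2}_2.
\]
Constants implied by $O(\cdot)$ may depend on $\g$ and the fixed quantities, but not on the separation or the noise.

\section{Local fitting by comparison of minimum values}\label{sec:fit}

If two functions differ by at most $\varepsilon$ on a set where both attain their minima, then the minima differ by at most $\varepsilon$. We apply this observation to the misfit and its linearization.

\begin{proposition}\label{prop:compare}
Let $\theta_c$ be an interior point of the fitting region, let $\g$ be $C^2$ near $c$, and let $J_c$ have full column rank. There are a closed ball $U$ about $\theta_c$ in the fitting region and constants $r,C_0>0$ with the following property. If $y=f(\theta_c)+\xi$ and $\norm\xi_2<r$, then the misfit has exactly one minimizer $\widehat\theta$ on $U$. This point is interior to $U$, is the only stationary point of the squared misfit in $U$, and satisfies
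\begin{equation}\label{eq:compare}
 |\widehat\theta-\theta_c|\leq\frac{4\norm\xi_2}{s_c},\qquad
 \Big|\,\|f(\widehat\theta)-y\|_2-\|P_c^\perp\xi\|_2\Big|\leq C_0\norm\xi_2^2.
\end{equation}
\end{proposition}

\begin{proof}
Write $\Phi(h)=\norm{f(\theta_c+h)-y}_2$ and $\Psi(h)=\norm{J_ch-\xi}_2$. By Taylor's formula, there is $L>0$ such that, for every sufficiently small radius $\rho$,
\begin{equation}\label{eq:taylor}
 \norm{f(\theta_c+h)-f(\theta_c)-J_ch}_2\leq L|h|^2\leq\frac{s_c}{2}|h|,
 \qquad |h|\leq\rho.
\end{equation}
The Hessian of $\Phi^2$ in $h$ is continuous in $(h,\xi)$ and equals the positive definite matrix $2J_c^TJ_c$ at $(0,0)$. We can therefore fix $\rho$ and $r\leq s_c\rho/4$ so that $\Phi^2$ is strictly convex on $|h|\leq\rho$ whenever $\norm\xi_2<r$. It then has exactly one minimizer and at most one stationary point there. Let $U$ have radius $\rho$.

Consider $\Phi$ on $|h|\leq\rho$ and $\Psi$ on $\R^{d+1}$. Both equal $\norm\xi_2$ at $h=0$, and by \eqref{eq:taylor} both are bounded below by
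\begin{equation}\label{eq:lower}
 \frac{s_c}{2}|h|-\norm\xi_2.
\end{equation}
Their minimizers thus lie in the ball $|h|\leq4\norm\xi_2/s_c$, whose radius is less than $\rho$. On this ball, \eqref{eq:taylor} gives
\[
 |\Phi(h)-\Psi(h)|\leq L|h|^2\leq C_0\norm\xi_2^2,\qquad C_0=16L/s_c^2.
\]
The same bound holds for $|\min\Phi-\min\Psi|$, and $\min\Psi=\norm{P_c^\perp\xi}_2$.
\end{proof}

We call $\widehat\theta$ the local one-source fit. As the unique minimizer on $U$ and an interior point, it is a strict local minimizer. As the only stationary point near $\theta_c$, it is the same fit that Yang and Deng construct. We write
\[
 R(y)=\min_{\theta\in U}\norm{f(\theta)-y}_2
\]
for its residual. This formula defines a continuous function on all of $\R^M$.

\section{Close-source sensitivity and resolution}\label{sec:resolution}

We first insert the data of a noisy pair into Proposition~\ref{prop:compare}. Setting the noise to zero gives the quadratic residual, and dividing by the noise level gives the rejection limit.

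\subsection{Quadratic residual and cubic sensitivity}

The case $e=0$ of the next statement is \cite[Proposition~7]{YangDeng}.

\begin{proposition}[Residual of a close pair]\label{prop:pair}
Let $\theta_c$ be an interior point of the fitting region, let $\g$ be $C^4$ near $c$, and let $J_c$ have full column rank. For all sufficiently small $\delta\geq0$ and $e\in\R^M$, the local one-source fit to $y_\delta+e$ exists and is a strict local minimizer. It tends to $\theta_c$ as $(\delta,e)\to0$, and
\begin{equation}\label{eq:master}
 R(y_\delta+e)=\norm{P_c^\perp(\delta^2\boldsymbol d_2+e)}_2
 +O\!\left(|a_1-a_2|\delta^3+\delta^4+\norm e_2^2\right).
\end{equation}
In particular, $R(y_\delta)=C\delta^2+O(\delta^3)$, and $R(y_\delta)=C\delta^2+O(\delta^4)$ if $a_1=a_2$. When $C>0$, the noiseless residual has exact order $\delta^2$.
\end{proposition}

\begin{proof}
The sums $\sum_ja_jt_j^k$ for $k=0,1,2,3$ are $A_c$, $0$, $a_1a_2/A_c$ and $a_1a_2(a_1-a_2)/A_c^2$. Taylor's formula for $\g$ at $c$ therefore gives
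\[
 \xi:=y_\delta+e-f(\theta_c)
 =\delta^2\boldsymbol d_2+e+O\!\left(|a_1-a_2|\delta^3+\delta^4\right).
\]
Hence $\norm\xi_2^2=O(\delta^4+\norm e_2^2)$, and all the assertions follow from Proposition~\ref{prop:compare}.
\end{proof}

Without noise, the nonlinearity of the fit contributes only $O(\delta^4)$, whatever the strengths. Any cubic term comes from the third moment of the pair, so equal strengths need no separate argument.

Sensitivity to the individual parameters $(z_1,a_1,z_2,a_2)$ is measured by the two-source Jacobian
\[
 J_2=[a_1D\g(z_1),\ \g(z_1),\ a_2D\g(z_2),\ \g(z_2)].
\]
The following bound and the direction $w_\delta$ are those of \cite[Proposition~8]{YangDeng}. The vector $J_2w_\delta$ is the error of a trapezoidal rule. We estimate it by the textbook device of differentiating a quadrature error with respect to the interval length.

\begin{proposition}\label{prop:cubic}
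Let $a_1,a_2,\delta>0$ and $|v|=1$, and place the sources at $z_1=c_{\rm mid}-\delta v/2$ and $z_2=c_{\rm mid}+\delta v/2$. Assume that $\g$ is $C^3$ near the segment $[z_1,z_2]$, with $\norm{D^3\g(z)[v,v,v]}_2\leq C_3$ on that segment. Then $w_\delta=(\delta v/(2a_1),\,1,\,\delta v/(2a_2),\,-1)$ satisfies
\[
 \inf_{|w|=1}\norm{J_2w}_2
 \leq\frac{\norm{J_2w_\delta}_2}{|w_\delta|}
 \leq\frac{C_3\delta^3}{12|w_\delta|}
 \leq\frac{C_3\delta^3}{12\sqrt2}.
\]
\end{proposition}

\begin{proof}
With $\varphi(t)=\g(c_{\rm mid}+tv)$ and $E(t)=\varphi(-t)-\varphi(t)+t\{\varphi'(-t)+\varphi'(t)\}$, we have $J_2w_\delta=E(\delta/2)$ and $E(0)=0$. The derivative $E'(t)=t\{\varphi''(t)-\varphi''(-t)\}$ has norm at most $2C_3t^2$ on $[0,\delta/2]$. Thus $\norm{E(\delta/2)}_2\leq C_3\delta^3/12$. Finally, $|w_\delta|\geq\sqrt2$.
\end{proof}

\paragraph{Aggregate parameters.}
The lower bound \eqref{eq:lower} is also the inequality behind the conditional stability estimate of Yang and Deng \cite[Proposition~9]{YangDeng}. We recall their argument, which we do not shorten. Suppose that a positive cluster lies in a convex neighborhood where $\g$ is $C^2$ and $\norm{D^2\g(z)[w,w]}_2\leq C_2|w|^2$, and that $\norm e_2\leq\eta$. Its first moment about $c$ vanishes, so Taylor's formula gives $\norm{y-f(\theta_c)}_2\leq\eta+\frac12C_2\sum_ja_j|z_j-c|^2$. Suppose also that $s_c>0$ and that $f$ is $C^1$ with $\norm{Df-J_c}_{\rm op}\leq s_c/2$ on a convex neighborhood $V$ of $\theta_c$. By the mean value inequality, \eqref{eq:lower} bounds the misfit from below throughout $V$. Every $\theta\in V$ with misfit at most $\epsilon$ therefore satisfies
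\[
 |\theta-\theta_c|\leq\frac2{s_c}\Big(\epsilon+\eta+\frac{C_2}{2}\sum_ja_j|z_j-c|^2\Big).
\]

\subsection{Rejecting one source in the presence of noise}

The discrepancy rule of \cite{YangDeng} rejects a fit when its squared residual exceeds $\sigma^2T_M$. Here $\sigma$ is the noise standard deviation and $T_M>0$ is a fixed quantile of $\chi^2_M$. We denote by $\chi^2_m(\lambda)$ a chi-square variable with $m$ degrees of freedom and noncentrality $\lambda$. The next statement contains \cite[Proposition~10]{YangDeng}.

\begin{proposition}[Rejection under small Gaussian noise]\label{prop:gauss}
Under the hypotheses of Proposition~\ref{prop:pair}, let $M>d+1$ and $y=y_\delta+\sigma Z$ with $Z\sim\mathcal N(0,I_M)$. If $\delta,\sigma\to0$ and $\delta^2/\sigma\to\ell\in[0,\infty)$, then for every realization of $Z$,
\begin{equation}\label{eq:limit}
 \frac{R(y)}{\sigma}\longrightarrow\norm{P_c^\perp(Z+\ell\boldsymbol d_2)}_2.
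\end{equation}
Consequently, $R(y)^2/\sigma^2$ converges in distribution to $\chi^2_{M-d-1}(\ell^2C^2)$, and
\[
 \mathbb P\{R(y)^2>\sigma^2T_M\}\longrightarrow
 \mathbb P\{\chi^2_{M-d-1}(\ell^2C^2)>T_M\}.
\]
\end{proposition}

\begin{proof}
Fix $Z$, take $e=\sigma Z$ in \eqref{eq:master}, and divide by $\sigma$. The remainder is $O(\delta^3/\sigma+\sigma\norm Z_2^2)$, which tends to zero. This proves \eqref{eq:limit}. The vector $P_c^\perp(Z+\ell\boldsymbol d_2)$ is a standard Gaussian on a space of dimension $M-d-1$, shifted by a vector of length $\ell C$. Its squared norm therefore has the stated law. Pointwise convergence implies convergence in distribution, and the limit law is continuous, so the rejection probabilities converge.
\end{proof}

For each fixed $Z$, the data eventually satisfy $\norm{y-f(\theta_c)}_2<r$. The conclusion is thus the same under any measurable convention for the fit outside that neighborhood. If $C>0$, the choice $\delta=(\lambda\sigma^2/C^2)^{1/4}$ gives limiting noncentrality $\lambda$. This is the $\sqrt\sigma$ reference separation of \cite[Proposition~11]{YangDeng}.

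At finite noise, Yang and Deng use $\chi^2_{M-d-1}(C^2\delta^4/\sigma^2)$ as an approximation, without an error bound. Such bounds are known for likelihood ratios of independent samples \cite{AnastasiouReinert}. In the present setting, one follows directly from \eqref{eq:master}.

\begin{proposition}\label{prop:finite}
Under the hypotheses of Proposition~\ref{prop:pair}, let $M>d+1$ and $y=y_\delta+\sigma Z$ with $Z\sim\mathcal N(0,I_M)$. Put $X=\norm{P_c^\perp(Z+\delta^2\boldsymbol d_2/\sigma)}_2$, so that $X^2\sim\chi^2_{M-d-1}(C^2\delta^4/\sigma^2)$. For all sufficiently small $\delta\geq0$ and every $\sigma>0$,
\[
 \mathbb E\left|\frac{R(y)}{\sigma}-X\right|
 =O\!\left(\sigma+\frac{|a_1-a_2|\delta^3+\delta^4}{\sigma}\right).
\]
\end{proposition}

\begin{proof}
Both $R(f(\theta_c)+\xi)$ and $\norm{P_c^\perp\xi}_2$ lie in $[0,\norm\xi_2]$, so they differ by at most $\norm\xi_2^2/r$ when $\norm\xi_2\geq r$. The residual estimate in \eqref{eq:compare} therefore holds for every $\xi$, with constant $\max\{C_0,1/r\}$. Hence \eqref{eq:master} holds for every $e\in\R^M$. Take $e=\sigma Z$, divide by $\sigma$, and use $\mathbb E\norm Z_2^2=M$.
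\end{proof}

When $\delta^2=O(\sigma)$ and $\sigma\to0$, this mean error is $O(\sqrt\sigma)$ in general and $O(\sigma)$ for equal strengths.

\section{Assessment of the argument}\label{sec:assessment}

Table~\ref{tab:steps} lists the steps of the original proofs that are removed or replaced. Three elementary ingredients of \cite{YangDeng} remain: the Taylor expansion of the pair, continuity of the Hessian, and the lower bound from their aggregate estimate. The Hessian serves only to show that the fit is unique. It plays no part in estimating the residual.

\begin{table}[htbp]\centering\small
\caption{Steps in the proofs of the close-pair results.}\label{tab:steps}
\begin{tabularx}{\textwidth}{l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X}\toprule
Task & Yang and Deng \cite{YangDeng} & Present argument\\\midrule
Existence of the fit & Implicit function theorem & Minimum on a closed ball\\
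Noiseless residual & Expansion of the stationary equation and its solution, then substitution into $f$ & Triangle inequality for two minimum values\\
Equal strengths & Further check of the data, parameter and residual remainders & $a_1=a_2$ in \eqref{eq:master}\\
Noisy residual & Second implicit function argument, $C^2$ dependence on the data, and derivative of the residual map & $e=\sigma Z$ in \eqref{eq:master}\\
Limit law & Remainder estimates in probability & Ordinary limit for fixed $Z$\\
Cubic bound & Kernel identity from two integrations by parts & One differentiation\\
\bottomrule
\end{tabularx}
\end{table}

The general results mentioned in the introduction do not give a shorter complete proof. A tangent-cone approximation has error $o(\norm\xi_2)$. This suffices for the limit law, but it gives only $C\delta^2+o(\delta^2)$ for the pair and says nothing about strictness. Estimates based on reach do have a quadratic error. To use them, one must first show that the local image of $f$ is an embedded manifold of positive reach, and afterward return from nearest points to parameters. Working with $\Phi$ and $\Psi$ avoids both steps.

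\FloatBarrier
\section{Discussion and conclusions}\label{sec:conclusions}

The quadratic residual, its improvement for equal strengths, and the Gaussian rejection limit all concern the minimum value of a least-squares problem. To find that value up to a quadratic error, it is enough to know that the minimizer moves at most linearly with the data. Proposition~\ref{prop:compare} makes this precise, and \eqref{eq:master} then gives the three statements under their original hypotheses. The leading coefficient of the fitted parameter appears inside the original proof but not in its statement, and it is neither needed nor derived here.

As in \cite{YangDeng}, the conclusions concern the fit near the merged source. They do not exclude a better one-source fit elsewhere in the fitting region, and the cubic estimate remains an upper bound. The results of that paper on grid approximation, source counting and single-source identification and sensitivity, together with its numerical experiments, are separate from the argument given here.

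\end{document}
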